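\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\SW}{\mathsf{SW}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\wopt}{\mathrm{wopt}}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\E}{\mathbb{E}}

\title{An Ascending-Clock Multi-unit Auction over a Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diffusion auction the seller depends on buyers to invite their own competitors. For $m$ identical items and single-demand buyers, the MUDAN mechanism of Fang et al.\ is incentive compatible (IC), individually rational (IR), non-deficit (ND) and non-wasteful (NW). Its welfare is at least $1/m$ of the optimum among the buyers whom its last winner cannot cut off. We give a deterministic mechanism, MUDAC, with the same four properties, for which this ratio is at least $k/m$ at the $k$th highest winner, for every $k$. The ratio is thus at least $1$ at the lowest winner. Under a common tie-breaking order, MUDAC has at least the welfare of MUDAN on every instance, and the gain can approach a factor of $m$. Each ratio $k/m$ is optimal for IC, IR and NW mechanisms without rewards. At a winner who can cut off no other winner, we show that no IC, IR and ND mechanism guarantees more than $1/m$, even with rewards, randomisation and unsold items. For multi-demand buyers with diminishing valuations, we give a deterministic IC, IR and ND mechanism with ratio $1/2$ at some winner. That mechanism may leave up to half of the items unsold.
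\end{abstract}

\section{Introduction}

A seller on a social network knows only a few of her potential customers. The others hear of a sale only if their contacts pass on the news, and a contact who does so acquires new rivals. A \emph{diffusion auction} \cite{li17} must therefore elicit two things from each buyer: her valuation and her invitations.

This second requirement has a cost. An incentive compatible (IC), individually rational (IR) and non-deficit (ND) diffusion auction cannot always maximise social welfare \cite{takanashi}, and a deterministic one cannot guarantee any fixed fraction of the optimum \cite{zhang20}. The obstacle is a \emph{critical} buyer, who can keep valuable buyers out by staying silent. One would like a mechanism that loses no more welfare than such a buyer could destroy on her own.

For one item, the IDM mechanism \cite{li17} secures invitations by compensating critical buyers. Several items have proved much harder.
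(1) GIDM \cite{zhao18} and DNA-MU \cite{kawasaki} both turned out not to be IC; see \cite{takanashi,guo25}.
(2) SNCA \cite{xiao} is designed for buyers with budgets, and LDM-Tree \cite{liu} needs advance information about the network.
(3) MUDAN, due to Fang et al.\ \cite{fang}, is IC, IR, ND and non-wasteful (NW). With $m$ items it is \emph{$1/m$-weakly efficient}: it obtains $1/m$ of the optimal welfare among the buyers whom its last winner cannot cut off. Fang et al.\ show that this ratio is tight for NW mechanisms that pay no rewards, and they turn to rewards in search of higher welfare, at the cost of full IC.

Two later works are closely related. Guo et al.\ \cite{guo25} identify monotonicity conditions that suffice for IC and use them in a repair of DNA-MU, called DNA-MU-R. Its weak efficiency can be arbitrarily close to zero (Example~\ref{ex:dna}). Zhang et al.\ \cite{zhang26} give randomised mechanisms for valuations with a known upper bound, whose welfare guarantees have an additive error that scales with that bound. To our knowledge, $1/m$ is still the best weak-efficiency guarantee for an IC, IR, ND and NW mechanism. MUDAN can lose this whole factor even when the network has no critical buyer (Example~\ref{ex:ladder}).

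\smallskip
\noindent{\bf Contribution.}
{\bf First,} for single-demand buyers we design MUDAC, a deterministic IC, IR, ND and NW mechanism without rewards. We measure weak efficiency at each winner in turn. MUDAC keeps the ratio $1/m$ at every winner, raises it to $k/m$ at the $k$th highest, and reaches $1$ at the lowest. So its welfare is at least the optimum that remains after one suitably chosen buyer stops inviting. The improvement does not depend on the choice of benchmark: with common tie-breaking, on every instance and for every $k$, the $k$th highest winning valuation is at least that of MUDAN and of DNA-MU-R. See Theorem~\ref{thm:main}.
{\bf Then,} we prove matching limits. No ratio $k/m$ can be raised by an IC, IR and NW mechanism without rewards (Theorem~\ref{thm:tight}). If weak efficiency has to be measured at a winner who is critical for no other winner, as MUDAN's last winner is, then $1/m$ is optimal among \emph{all} IC, IR and ND mechanisms (Theorem~\ref{thm:terminal}). This extends the tightness theorem of \cite{fang} to rewards, randomisation and waste.
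{\bf Last,} for multi-demand buyers with diminishing valuations we obtain ratio $1/2$ at some winner, with IC, IR and ND but without NW. See Section~\ref{sec:multi}.

\section{Model and problem formulation}\label{sec:model}

We use the model of \cite{fang}. Buyers have single demand everywhere except in Section~\ref{sec:multi}.
\begin{itemize}[leftmargin=*]
\item A seller $s$ owns $m\ge1$ identical items and has a non-empty neighbour set $r_s$.
\item Buyer $i$ has a private valuation $v_i\ge0$ and a private neighbour set $r_i$. She reports $(v_i',r_i')$ with $v'_i\ge 0$ and $r_i'\subseteq r_i$.
\item The sets $r_s$ and $r_i'$ define a directed graph with edge set $E$. Let $B$ be the set of buyers reachable from $s$, and let $n=|B|$.
\end{itemize}
A mechanism sees only the reports of buyers in $B$. It selects a set $W\subseteq B$ of at most $m$ \emph{winners} and a payment $p_i$ for each $i\in B$. A winner has utility $v_i-p_i$, a loser has utility $-p_i$, and an unreachable buyer has utility $0$. The social welfare is $\SW=\sum_{i\in W}v_i$. All welfare statements refer to truthful reports.

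\begin{definition}
A mechanism is \emph{IC} if, for any reports of the others, reporting $(v_i,r_i)$ maximises the utility of $i$. It is \emph{IR} if this utility is always non-negative. It is \emph{ND} if always $\sum_ip_i\ge0$, \emph{no-reward} if always $p_i\ge0$ for all $i$, and \emph{NW} if always $|W|=\min\{m,n\}$.
\end{definition}

For $i\in B$, let $B_i$ be the set of buyers reachable from $s$ without using an edge that leaves $i$. We call $i$ \emph{critical} for $j$ if $j\in B\setminus B_i$. Criticality is the proper-ancestor relation among buyers in the dominator tree rooted at $s$, also known as the diffusion critical tree \cite{zhao18}.

\begin{lemma}\label{lem:graph}
(a) $B_i$ contains $i$ and $r_s$, and does not depend on the report of $i$.
(b) Deleting edges cannot enlarge $B_i$.
(c) If $i$ is critical for $j$, then $B_i\cup\{j\}\subseteq B_j$.
\end{lemma}
\begin{proof}
A simple path to $i$ uses no edge leaving $i$, so $i\in B_i$. The rest of (a), and (b), follow from the definition. For (c), a path that witnesses $k\in B_i$ visits only buyers in $B_i$. It therefore avoids $j$ and witnesses $k\in B_j$.
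\end{proof}

Let $\Top_k(S)$ be the sum of the $k$ highest valuations in $S$, or of all of them if $|S|<k$. Put
\[
\SW_{\opt}\coloneqq\Top_m(B),\qquad \SW_{\wopt}(i)\coloneqq\Top_m(B_i).
\]

\begin{definition}\label{def:weak}
An outcome is \emph{$\epsilon$-weakly efficient at} a winner $w$ if $\SW\ge\epsilon\,\SW_{\wopt}(w)$. A winner is \emph{terminal} if she is critical for no other winner.
\end{definition}

In these terms, Theorem~8 of \cite{fang} states that MUDAN runs in time $O(n^2+|E|)$, is IC, IR, ND and NW, and is $1/m$-weakly efficient at the winner it selects last. That winner is terminal.

Throughout, buyers are ranked by reported valuation, with ties broken by one fixed order that all mechanisms under comparison share. We write $j\succ i$ if $j$ outranks $i$.

\section{A Clock-Based Multi-Unit Diffusion Auction}\label{sec:mudac}

\subsection{Diffusion auction by ascending prices}

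\noindent{\bf Earlier mechanisms.}
MUDAN \cite{fang} grows a set of \emph{explored} buyers, starting from $r_s$. When $q$ items are unsold, an explored non-winner is \emph{exhausted} if $q$ other explored non-winners outrank her. The explored set grows only by the neighbours of winners and of exhausted buyers. When it can grow no further, a priority rule selects the next winner among the explored non-winners who are not exhausted. MUDAN thus commits items before it has seen the network, including parts that the chosen winner could not hide.

DNA-MU \cite{kawasaki} looks further. It visits buyers in breadth-first order and accepts $i$ if she is among the $q$ highest non-winners in $B_i$. This rule is not IC, because a buyer may profit from changing the decisions made about earlier buyers. DNA-MU-R \cite{guo25} keeps the order and weakens the test: while items remain, it accepts $i$ if she is among the $m$ highest buyers in $B_i$. This restores IC, but no item is now held back for a higher bidder.

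\smallskip
\noindent{\bf Changing the order.}
We keep the test of DNA-MU and visit the buyers \emph{from the lowest bid to the highest}. The result can be read as an ascending auction in which $i$ secures an item once the remaining demand inside $B_i$ fits the remaining supply. Fixing her price at that moment is Ausubel's clinching idea \cite{ausubel}, which SNCA \cite{xiao} applied to networks with budgets. Under this order, invitations can only lower a buyer's price. In the language of \cite{guo25}, the allocation rule is invitation-promoted monotone.

\subsection{The MUDAC mechanism}

MUDAC (\emph{Multi-Unit Diffusion Auction with a Clock}) is given in Algorithm~\ref{alg:mudac}. It uses the following notions.
\begin{itemize}[leftmargin=*]
\item {\bf Active buyers $A$}: those not yet visited.
\item {\bf Supply $q$ and clock $c$}: the number of unsold items and the last bid visited.
\item {\bf Safe buyer}: a buyer $i\in B$, active or not, with $|A\cap B_i|\le q$.
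\item {\bf Tentative payment $\hat p_i$}: the clock value when $i$ is first both active and safe.
\end{itemize}

\begin{algorithm}[ht]
\caption{The MUDAC mechanism}\label{alg:mudac}
\begin{algorithmic}[1]
\State $A\gets B$, $W\gets\varnothing$, $q\gets m$, $c\gets0$
\While{$A\ne\varnothing$}
  \State Set $\hat p_i\gets c$ for each safe $i\in A$ who has no tentative payment yet \label{line:price}
  \State Let $j$ be the lowest-ranked buyer in $A$, and set $c\gets v'_j$
  \If{$j$ is safe}
     \State $W\gets W\cup\{j\}$, $q\gets q-1$
  \EndIf
  \State $A\gets A\setminus\{j\}$
\EndWhile
\State Each $w\in W$ receives an item and pays $\hat p_w$; all other buyers pay $0$
\end{algorithmic}
\end{algorithm}

Below, $A$ and $q$ are always evaluated between iterations. The analysis rests on the following invariant.

\begin{lemma}\label{lem:safe}
A safe buyer stays safe until the end of the run, also after she leaves $A$.
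\end{lemma}
\begin{proof}
Suppose $i$ is safe just before $j$ is visited. If $j$ loses, then $q$ is unchanged and $A$ shrinks. If $j$ wins and $j\in B_i$, then $|A\cap B_i|$ and $q$ both fall by one. If $j$ wins and $j\notin B_i$, then Lemma~\ref{lem:graph}(c) gives, before the iteration,
\[
|A\cap B_i|\le|A\cap B_j|-1\le q-1 .
\]
In each case $i$ is safe afterwards.
\end{proof}

\begin{lemma}\label{lem:basic}
MUDAC is IR, no-reward, ND and NW.
\end{lemma}
\begin{proof}
A winner $w$ receives her tentative payment no later than in her own iteration. The clock never decreases, so $0\le\hat p_w\le v'_w$. This gives the first three properties.

A winner $j$ has $q\ge|A\cap B_j|\ge1$, so at most $m$ items are sold. If $n\le m$, everyone is safe at the start and wins. If $n>m$, the inequality $|A|\ge q$ is preserved: a win lowers both sides by one, and a loss by $j$ requires $|A|\ge|A\cap B_j|>q$. Hence $q=0$ at the end.
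\end{proof}

\begin{lemma}\label{lem:ic}
MUDAC is IC.
\end{lemma}
\begin{proof}
Fix a buyer $i$ and the reports of the others. Her own report does not affect whether she is reachable, so assume she is. For $r\subseteq r_i$, the \emph{virtual run} for $r$ is the run in which $i$ reports the neighbours $r$ and is ranked above everyone else. Let $\tau(r)$ be her tentative payment in that run, with $\tau(r)=\infty$ if she receives none.

\emph{1. For a fixed neighbour report $r$, the true valuation is a best bid.}
For any bid $v_i'$, the real run agrees with the virtual run up to and including line~\ref{line:price} of the iteration that visits $i$. By Lemma~\ref{lem:safe}, she wins exactly when she has a tentative payment by then. So if she wins, she pays $\tau(r)\le v_i'$. Conversely, let $v'_i>\tau(r)$. In the virtual run she is either safe at the start, or becomes safe on the removal of a buyer who bids $\tau(r)$. Such a buyer is visited before $i$ in the real run, so $i$ wins. Thus no bid yields more than $\max\{v_i-\tau(r),0\}$, and the bid $v_i$ yields exactly this.

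\emph{2. For every $r\subseteq r_i$ we have $\tau(r_i)\le\tau(r)$.}
Call the virtual runs for $r_i$ and for $r$ the \emph{full} and the \emph{reduced} run, and mark the data of the latter with a tilde. By Lemma~\ref{lem:graph},
\[
\tilde B_i=B_i\subseteq\tilde B\subseteq B,\qquad \tilde B_j\subseteq B_j\quad\text{for } j\in\tilde B .
\]
Perform both runs together, visiting $B\setminus\{i\}$ in increasing rank and letting the reduced run skip buyers outside $\tilde B$. Then $\tilde A=A\cap\tilde B$ at all times.

We claim that $\tilde q\le q$ as long as $i$ is not safe in the full run. This holds at the start. Both supplies are integers that fall by at most one per step. So the claim can first fail only at a step where $\tilde q=q$ and the visited buyer $j$ wins in the full run alone. If $j\notin B_i$, then $|A\cap B_i|\le|A\cap B_j|\le q$, so $i$ is already safe in the full run, and she stays safe. If $j\in B_i$, then $j$ takes part in the reduced run and
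\[
|\tilde A\cap\tilde B_j|\le|A\cap B_j|\le q=\tilde q,
\]
so she wins there too. This proves the claim.

Whenever $i$ is not safe in the full run, we therefore have $|\tilde A\cap\tilde B_i|=|A\cap B_i|>q\ge\tilde q$, and she is not safe in the reduced run either. Now suppose $\tau(r)<\infty$. She first becomes safe in the reduced run at the start or just after a buyer of $\tilde B$ is removed. At that moment both clocks show $\tau(r)$, and she is safe in the full run. Hence $\tau(r_i)\le\tau(r)$.

By the two statements, the report $(v_i,r_i)$ maximises her utility.
\end{proof}

\paragraph{Social welfare.}
If $n\le m$, every buyer wins and the outcome is optimal. For the next two lemmas let $n\ge m$, and name the winners of MUDAC $w_1\succ w_2\succ\dots\succ w_m$.

\begin{lemma}\label{lem:welfare}
For $1\le\ell\le k\le m$, at most $\ell-1$ buyers in $B_{w_k}$ outrank $w_\ell$. Consequently,
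\[
\SW\ \ge\ \Top_k(B_{w_k})\ \ge\ \frac km\,\SW_{\wopt}(w_k).
\]
\end{lemma}
\begin{proof}
Just after $w_\ell$ is visited, $q=\ell-1$ and $A$ consists of the buyers who outrank $w_\ell$. Buyer $w_k$ has already won, so she is safe by Lemma~\ref{lem:safe}. This is the first assertion. It implies that $v_{w_\ell}$ is at least the $\ell$th highest valuation in $B_{w_k}$, taken as $0$ if there is none. Summing over $\ell\le k$ gives the first inequality. The second holds because the $k$ largest of $m$ non-negative numbers make up at least $k/m$ of their sum.
\end{proof}

To compare mechanisms instance by instance, we isolate a property they share.

\begin{definition}
A set $W'\subseteq B$ with $|W'|\le m$ is \emph{justified} if, for each $i\in B\setminus W'$, the set $B_i$ contains $m$ buyers each of whom belongs to $W'$ or outranks $i$.
\end{definition}

\begin{lemma}\label{lem:dominate}
The winner sets of MUDAN, under any priority rule, and of DNA-MU-R are justified. If $W'$ is justified, then for every $k$ at most $k-1$ members of $W'$ outrank $w_k$.
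\end{lemma}
\begin{proof}
Let $i$ lose in MUDAN. Up to the first moment at which she is exhausted, no edge leaving her has been used, so all explored buyers lie in $B_i$. At that moment the $m-q$ winners so far and the $q$ higher non-winners are the required buyers. If she is never exhausted, all $m$ winners lie in $B_i$.

Let $i$ lose in DNA-MU-R. Either $m$ buyers in $B_i$ outrank her, or $m$ buyers won before her turn. Such winners are no farther from $s$ than $i$ is, so they lie in $B_i$.

Now let $W'$ be justified. We show, for $k=m,m-1,\dots,1$, that at least $m-k+1$ members of $W'$ are ranked no higher than $w_k$. Since $|W'|\le m$, this suffices. If $w_k\in W'$, add her to the $m-k$ members supplied by the previous step (none are needed for $k=m$). If $w_k\notin W'$, take the $m$ buyers of $B_{w_k}$ given by the definition. By Lemma~\ref{lem:welfare}, at most $k-1$ of them outrank $w_k$. The others belong to $W'$ and rank below $w_k$.
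\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For single-demand buyers on any directed network, MUDAC is IC, IR, ND, NW and no-reward, and it can be computed in time $O(|E|+n\log^2n)$. If $n\le m$, it is efficient. If $n\ge m$, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $k\le m$, it is $k/m$-weakly efficient at its $k$th highest winner. In particular, it is $1/m$-weakly efficient at every winner and $1$-weakly efficient at the lowest.
\item If $O$ is a set of $m$ buyers with the highest valuations, then
\[
\SW\ \ge\ \min_{i\in B}\SW_{\wopt}(i)\ \ge\ \SW_{\opt}-\max_{i\in B}\sum_{j\in O\setminus B_i}v_j .
\]
So MUDAC is efficient whenever no buyer is critical for a member of $O$.
\item Under a common tie-breaking order and for every $k$, its $k$th highest winning valuation is at least that of MUDAN with any priority rule, and at least that of DNA-MU-R.
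\end{enumerate}
\end{theorem}
\begin{proof}
The five properties are Lemmas~\ref{lem:basic} and~\ref{lem:ic}. Part (i) is Lemma~\ref{lem:welfare}. Part (ii) follows from the case $k=m$ and from $\Top_m(B_i)\ge\sum_{j\in O\cap B_i}v_j$. Part (iii) is Lemma~\ref{lem:dominate}.

For the running time, compute the dominator tree in linear time \cite{buchsbaum}, and represent each buyer by the point (preorder number, rank). For any iteration and any $i$, the number $|A\setminus B_i|$ counts the points in an axis-parallel rectangle. Such a count takes time $O(\log n)$ after $O(n\log n)$ preprocessing \cite{chazelle}. One count per iteration determines the winners and all values of $q$. By Lemma~\ref{lem:safe}, each winner's payment can then be found by binary search over the iterations.
\end{proof}

By (iii), MUDAC also meets the bound of \cite{fang} against the benchmark defined by MUDAN's own last winner. The next two examples show how large the gain can be. In both, $m\ge2$ and $\gamma>0$ is small.

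\begin{example}\label{ex:ladder}
Take $m$ layers of buyers. Each of the first $m-1$ layers has two buyers, with valuations in $(0,\gamma)$ that increase from layer to layer. The last layer has $m$ buyers of valuation $1$. The seller points to the first layer, and each buyer points to the whole next layer. No buyer is critical, so MUDAC obtains $\SW_{\opt}=m$.

In MUDAN, suppose that at least two items are unsold and the last layer is unexplored. The two buyers of the deepest explored layer are the highest explored, so neither is exhausted, and the next layer opens only when one of them wins. Hence $m-1$ items are sold before the last layer is seen, and $\SW\le1+(m-1)\gamma$ under every priority rule. The ratio of MUDAN tends to $1/m$ at \emph{all} of its winners as $\gamma\to0$.
\end{example}

\begin{example}\label{ex:dna}
The seller points to a leaf $b$ of valuation $1$ and to a path of $m$ buyers with increasing valuations in $(0,\gamma)$. The end of the path points to $m$ leaves of valuation $2$. DNA-MU-R rejects $b$ and sells every item to the path, so its welfare is below $m\gamma$. Every $B_i$ contains $b$, so $\SW_{\wopt}(i)\ge1$ for all $i$, and MUDAC obtains at least $1$.
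\end{example}

We turn to the limits. The next theorem extends the path argument of \cite[Theorem~9]{fang} from $k=1$ to all $k$.

\begin{theorem}\label{thm:tight}
For $1\le k\le m$ and $\lambda>0$, there is an instance on which no IC, IR and NW mechanism without rewards is $(k/m+\lambda)$-weakly efficient at any of its $k$ highest winners.
\end{theorem}
\begin{proof}
Let $0<\gamma<\min\{\lambda,1\}$. Start at $s$ a path of $m-k$ buyers of valuation $\gamma$, and attach $m$ leaves of valuation $1$ to its end (to $s$ if $k=m$). A path buyer who reports $(0,\varnothing)$ receives an item by NW and pays nothing by IR. By IC her truthful utility is at least $\gamma$, and without rewards this forces her to win. So the $k$ highest winners are leaves, and $\SW\le k+m\gamma$. For each leaf $w$ we have $\SW_{\wopt}(w)=m$.
\end{proof}

The lowest winner of MUDAC need not be terminal. One may ask whether rewards could move the better ratio to a terminal winner. They cannot.

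\begin{theorem}\label{thm:terminal}
Let $m\ge1$ and $\lambda,\delta>0$. Consider any mechanism, possibly randomised, that is defined on all finite trees with non-negative valuations and is IC, IR and ND in expectation. It may pay rewards and leave items unsold. There is a tree instance on which, with probability at least $1-\delta$, its outcome is not $(1/m+\lambda)$-weakly efficient at any terminal winner.
\end{theorem}

The proof is in Appendix~\ref{app:terminal}. It uses large trees and a wide range of valuations, both bounded in terms of $m$, $\lambda$ and $\delta$. Thus the ratio $1/m$ can be beaten in the worst case only by admitting non-terminal winners, as Theorem~\ref{thm:main} does.

\section{Multi-demand multi-unit diffusion auction}\label{sec:multi}

Buyer $i$ now has marginal valuations $v_{i,1}\ge\dots\ge v_{i,m}\ge0$ and values $x$ items at $\sum_{k\le x}v_{i,k}$. She reports $m$ non-increasing \emph{bids}. All bids are ranked by value, with a fixed tie-breaking order that puts each buyer's $k$th bid above her $(k+1)$th. Write $\widehat S$ for the set of bids of the buyers in $S$, and let $\Top_k(S)$ be the sum of the $k$ highest of them. A winner is a buyer who receives at least one item. Definition~\ref{def:weak} is then unchanged.

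Lemma~\ref{lem:ic} does not carry over, because a buyer's low bids could alter the supply left for her high bids. We instead let her supply depend only on her ancestors in the dominator tree. Different branches may then sell items independently, but we show that this less than doubles the number sold.

\paragraph{The MUDAH mechanism.}
Let $\mu\coloneqq\lceil m/2\rceil$. MUDAH (\emph{Multi-Unit Diffusion Auction with Halved supply}) visits every buyer after her ancestors and treats buyer $i$ as follows.
\begin{enumerate}[leftmargin=*]
\item Let $K_i$ be the set of winning bids of the buyers critical for $i$, and put $q_i\coloneqq\mu-|K_i|$.
\item Let $C_i$ be the $q_i$ highest bids in $\widehat B_i\setminus K_i$. The bids of $i$ herself that lie in $C_i$ are her \emph{winning bids}. She receives one item for each.
\item Let $b_1\ge b_2\ge\cdots$ be the other buyers' bids in $\widehat B_i\setminus K_i$, padded with zeros. For $x$ items, $i$ pays $\sum_{k=q_i-x+1}^{q_i}b_k$.
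\end{enumerate}
A buyer wins at most $q_i$ items, so $q_i\ge0$ for all $i$ by induction down the tree. Also $|K_i\cup C_i|=\mu$. For a winning bid $e$ of a buyer $y$, put
\[
Q(e)\coloneqq K_y\cup\{e'\in\widehat B_y: e'\succeq e\}.
\]
Since $Q(e)\subseteq K_y\cup C_y$, we have $|Q(e)|\le\mu$.

\begin{lemma}\label{lem:feasible}
MUDAH sells at most $2\mu-1\le m$ items.
\end{lemma}
\begin{proof}
Assume some bid wins, and list the winning bids as $e_1\prec e_2\prec\cdots$. Take the largest $t$ for which the owners of $e_1,\dots,e_t$ lie on one path from the root of the dominator tree. Let $y$ be the deepest of these owners and $e$ her lowest winning bid. Then $Q(e)$ contains $e_1,\dots,e_t$ and every further winning bid in $\widehat B_y$. If the list ends at $e_t$, we are done.

Otherwise the owner $z$ of $e_{t+1}$ is neither $y$ nor an ancestor or descendant of $y$. So $z\in B_y$ and $B_y\cup B_z=B$. The sets $Q(e)$ and $Q(e_{t+1})$ therefore cover all winning bids, and both contain $e_{t+1}$.
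\end{proof}

\begin{lemma}\label{lem:multi-ic}
MUDAH is IC, IR, no-reward and ND.
\end{lemma}
\begin{proof}
The simple paths from $s$ to $i$ do not depend on the report of $i$, so neither does her chain of ancestors. For each ancestor $a$ we have $i\notin B_a$, so $\widehat B_a$ does not depend on her report either. By induction along the chain, the same holds for $K_i$, and hence for $q_i$ and $b_1,b_2,\dots$.

Buyer $i$ thus faces a multi-unit Vickrey auction \cite{vickrey} with fixed marginal prices $0\le b_{q_i}\le\dots\le b_1$. Under truthful bidding, each unit she receives is worth at least its price, and each other unit on offer is worth at most its price. So she receives a utility-maximising quantity, and the quantity $0$ costs nothing.
\end{proof}

\begin{theorem}\label{thm:multi}
For multi-demand buyers with diminishing valuations, MUDAH is IC, IR, ND and no-reward. It sells between $\lceil m/2\rceil$ and $m$ items, and it is $1/2$-weakly efficient at some winner. In particular, $\SW\ge\frac12\min_{i\in B}\SW_{\wopt}(i)$.
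\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:feasible} and~\ref{lem:multi-ic}, only the lower bounds remain. They are clear if every bid wins. Otherwise let $e$ be the highest losing bid and $i$ its owner. Every bid in $C_i$ outranks $e$ and so wins. Thus $K_i\cup C_i$ consists of $\mu$ winning bids.

If $K_i\ne\varnothing$, let $w$ be the winning ancestor of $i$ closest to the root. Otherwise let $w$ be any winner. For $p\ge0$, let $f(p)$ count the winning bids of value above $p$, and let $g(p)$ count the bids in $\widehat B_w$ of value above $p$. We claim that $f(p)\ge\min\{\mu,g(p)\}$.

If $p$ is at least the value of $e$, every bid above $p$ wins and the claim holds. Otherwise all bids in $C_i$ exceed $p$. Let $\ell$ count the bids in $K_i$ of value at most $p$, so that $f(p)\ge\mu-\ell$. The claim holds if $\ell=0$. If $\ell>0$, let $y$ be the deepest owner of such a bid, and let $e'$ be her lowest winning bid. Then $Q(e')$ contains these $\ell$ bids and all bids in $\widehat B_y$ of value above $p$. Since $w$ is $y$ or an ancestor of $y$, we have $B_w\subseteq B_y$. Hence $g(p)\le\mu-\ell\le f(p)$.

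Integrating the claim gives
\[
\SW=\int_0^\infty f(p)\,dp\ \ge\ \int_0^\infty\min\{\mu,g(p)\}\,dp=\Top_\mu(B_w)\ \ge\ \frac{\mu}{m}\,\SW_{\wopt}(w).\qedhere
\]
\end{proof}

Unlike the multi-demand mechanism MUDAN-$m$ of \cite{fang}, MUDAH is not NW, and we claim no instance-by-instance comparison between the two.

\section{Conclusion and future work}

For single-demand buyers, an IC, IR, ND and NW diffusion auction need lose no more welfare than one buyer could destroy by staying silent. MUDAC achieves this without rewards and, with common tie-breaking, never has less welfare than MUDAN. The factor $1/m$ remains at terminal winners, where neither rewards nor randomisation can remove it.

We leave open (1) whether a deterministic IC, IR, ND and NW mechanism can have constant weak efficiency at some winner for multi-demand buyers, and (2) which of our guarantees can be kept when buyers use false names.

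\appendix
\section{Weak efficiency at a terminal winner}\label{app:terminal}

Fix a mechanism as in Theorem~\ref{thm:terminal}, with the usual convention that its rules are measurable. We first hide each valued buyer at a random position on a long path, which makes her expected reward negligible. That long paths make rewards expensive was observed for VCG in \cite{li17}. Inequality~\eqref{eq:hide} below is a randomised form of the invitation constraint of \cite{li20}.

\paragraph{Stretching a tree.}
Let $Z$ be a finite set of \emph{nodes}, each with a \emph{scale} $h_z\in[1,H]$. Fix an integer $L\ge mH|Z|$ and reserve buyers $z^1,\dots,z^L$ for each node $z$. A \emph{skeleton} $T$ is a tree with root $s$ whose other vertices are nodes. Let $T|z$ be $T$ with the proper descendants of $z$ deleted.

A skeleton defines a random instance. For each node $z$, independently draw $x_z$ uniformly from $[0,h_z]$ and $\sigma_z$ uniformly from $\{1,\dots,L\}$. Replace an internal node $z$ by the path $z^1\to\dots\to z^L$, and a leaf $z$ by the path $z^1\to\dots\to z^{\sigma_z}$. An edge $(z,z')$ becomes $(z^L,z'^1)$, and an edge $(s,z)$ becomes $(s,z^1)$. Buyer $z^{\sigma_z}$ has valuation $x_z$, and the rest of her path has valuation $0$. We say that $z$ is \emph{served} if $z^{\sigma_z}$ wins, and write $y_z(T)$ for the probability of this event.

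\begin{lemma}\label{lem:stretch}
For every skeleton $T$, the sum of $y_z(T|z)$ over its internal nodes $z$ is at most $m+1$.
\end{lemma}
\begin{proof}
Fix an internal node $z$ and condition on the draws of all other nodes. Let $\theta^0$ be the instance in which the whole path of $z$ has valuation $0$. It does not depend on $\sigma_z$. Let $u_i$ be the expected utility of buyer $i$ in $\theta^0$. By IR each $u_i\ge0$, and by ND we have $\sum_iu_i\le\E[\SW]\le mH$.

For $i\in\{z^1,\dots,z^L\}$, let $a_i(x)$ be her winning probability when her valuation in $\theta^0$ is changed to $x$. Let $b_i(x)$ be that probability when she also reports no neighbours. With the neighbour report fixed, IC gives Myerson's identity \cite{myerson}: truthful utility at valuation $h$ equals truthful utility at $0$ plus the integral of the winning probability over $[0,h]$. At valuation $h_z$ she therefore obtains $u_i+\int_0^{h_z}a_i$ by inviting and, by IR, at least $\int_0^{h_z}b_i$ by not inviting. So IC requires
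\begin{equation}\label{eq:hide}
\int_0^{h_z}b_i(x)\,dx\ \le\ u_i+\int_0^{h_z}a_i(x)\,dx .
\end{equation}
When $z^{\sigma_z}$ invites no one, the instance is exactly the one defined by $T|z$. Divide \eqref{eq:hide} by $h_z\ge1$, and average over the $L$ choices of $i$ and over the other draws. This gives $y_z(T|z)\le y_z(T)+mH/L$. Now sum over $z$ and use $\sum_zy_z(T)\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:terminal}]
Choose $\eta\in(0,1)$ and $K>1$ such that
\begin{equation}\label{eq:const}
\frac{1+m/K}{m(1-\eta)}<\frac1m+\lambda .
\end{equation}
Let $N$ be a large integer, and put $\rho=N^{-2}$, $S=N^3$ and $J=N^4$. The set $Z$ is the disjoint union of \emph{levels} $\Lambda_{j,k}$ for $1\le j\le J+1$ and $0\le k\le S$. Level $\Lambda_{j,k}$ has $N$ nodes, each of scale $K^{j(S+1)+k}$. To \emph{hang} a level from a vertex is to make all its nodes children of that vertex.

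For $1\le t\le J+1$, define a random skeleton $T_t$. Hang $\Lambda_{1,0}$ from $s$. Then, independently for each $j<t$:
\begin{itemize}[leftmargin=*]
\item choose $g_j\in\Lambda_{j,0}$ uniformly, and hang $\Lambda_{j+1,0}$ from it;
\item draw $\ell_j\in\{0,\dots,S\}$, where $\Pr[\ell_j=k]=\rho(1-\rho)^k$ for $k<S$;
\item for each $0\le k<\ell_j$, choose $g_{j,k}\in\Lambda_{j,k}\setminus\{g_j\}$ uniformly, and hang $\Lambda_{j,k+1}$ from it.
\end{itemize}
The \emph{peaks} of $T_t$ are the levels $\Lambda_{j,\ell_j}$ for $j<t$, together with $\Lambda_{t,0}$.

\emph{1. For some $t$, the last peak is rarely served.}
Let $\alpha_t$ be the probability that some node of $\Lambda_{t,0}$ is served in $T_t$. For $t\le J$, condition $T_{J+1}$ on $\ell_t=0$, an event of probability $\rho$. Then $T_{J+1}|g_t$ is distributed as $T_t$, and $g_t$ is uniform in $\Lambda_{t,0}$ and independent of this skeleton. So $\E[y_{g_t}(T_{J+1}|g_t)]\ge\rho\alpha_t/N$. Lemma~\ref{lem:stretch} gives $\sum_{t\le J}\rho\alpha_t/N\le m+1$. We can therefore fix $t\le J$ with $\alpha_t\le(m+1)/N$.

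\emph{2. Leaves of the other peaks of $T_t$ are rarely served.}
For $j<t$ and $k<S$, let $\beta_{j,k}$ be the probability that $\ell_j=k$ and some leaf in $\Lambda_{j,k}$ is served. Given $\ell_j>k$, the skeleton $T_t|g_{j,k}$ is distributed as $T_t$ given $\ell_j=k$. Given also this skeleton, $g_{j,k}$ is uniform among its leaves in $\Lambda_{j,k}$. Since $\Pr[\ell_j>k]=(N^2-1)\Pr[\ell_j=k]$, Lemma~\ref{lem:stretch} gives
\[
\frac{N^2-1}{N}\sum_{j<t}\sum_{k<S}\beta_{j,k}\ \le\ m+1 .
\]
The probability that $\ell_j=S$ for some $j$ is at most $J(1-\rho)^S\le N^4e^{-N}$.

\emph{3. A likely event.}
Let $\mathcal E$ be the event that no leaf in a peak is served, and that every peak has at least $m+1$ nodes with $x_z\ge(1-\eta)h_z$. By the previous steps,
\[
1-\Pr[\mathcal E]\ \le\ \frac{m+1}{N}+\frac{(m+1)N}{N^2-1}+N^4e^{-N}+N^4\Pr[\mathrm{Bin}(N,\eta)\le m].
\]
The right side tends to $0$ as $N$ grows. Choose $N$ so that it is at most $\delta$.

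\emph{4. On $\mathcal E$, every terminal winner has a small ratio.}
Let $w$ be a terminal winner, on the path of the node $z$. She is critical for all buyers on the paths of the proper descendants of $z$, so none of these nodes is served. If $z=g_j$ for some $j<t$, put $\Lambda=\Lambda_{j,\ell_j}$. Otherwise put $\Lambda=\Lambda_{t,0}$. Let $h$ be the scale of $\Lambda$.

In both cases, every node of $T_t$ with scale above $h$ is a proper descendant of $z$, and so is not served. The peak $\Lambda$ has at most one internal node, so at most one of its nodes is served. All remaining nodes have scale at most $h/K$. Hence $\SW\le h+mh/K$.

No node of $\Lambda$ is a proper descendant of $z$. Indeed, in the first case $\Lambda$ is the level of $z$ itself or lies below $g_{j,0}\ne z$. In the second case the nodes above $\Lambda$ are exactly $g_1,\dots,g_{t-1}$. So $B_w$ contains the paths of all nodes in $\Lambda\setminus\{z\}$, and $\SW_{\wopt}(w)\ge m(1-\eta)h$. By \eqref{eq:const}, $\SW<(1/m+\lambda)\SW_{\wopt}(w)$.

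Thus the outcome is $(1/m+\lambda)$-weakly efficient at some terminal winner with probability at most $\delta$, taken over the random instance and the coins of the mechanism. Some fixed instance satisfies the same bound.
\end{proof}

\end{document}
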